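\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert_1}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Efficient and Optimal Learning of\\ Discrete Distributions with Person-Level Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ people holds $m$ independent samples from an unknown distribution on $[k]$. Kamath, Majid, Moitra, Mouzakis, and Ullman recently proved that
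\[
 n=\widetilde O\left(\frac{k}{\alpha^2m}+\frac{k}{\alpha\sqrt m\,\eps}+\frac k\eps\right)
\]
people suffice to learn the distribution to total-variation error $\alpha$, in polynomial time and with pure person-level differential privacy. Under $(\eps,\delta)$-privacy they replace the last term by $k+\log(1/\delta)/\eps$. We give a short proof of both statements, with the same parameter range and the same logarithmic factors. We construct a convex score that approximates the distance to the unknown distribution and has low sensitivity on datasets that pass a simple test. A single draw from the exponential mechanism then gives both guarantees. The proof needs no sum-of-squares derivations, robustness-to-privacy reduction, or volume estimation.
\end{abstract}

\section{Introduction}

In federated learning, data arrive in batches, one from each person. It is natural to ask two things of the learner:
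\begin{enumerate}[itemsep=0pt]
\item a few dishonest people should be unable to spoil its answer, and
\item its answer should reveal little about the batch of any one person.
\end{enumerate}
A basic test case is to learn a distribution $\mu$ on $[k]$ from $n$ batches of $m$ samples each. With neither requirement, total-variation error $\alpha$ takes $n=\Theta(k/(\alpha^2m))$ batches. Qiao and Valiant~\cite{QV18} studied the first requirement, and efficient algorithms were developed by Jain and Orlitsky~\cite{JO20} and by Chen, Li, and Moitra~\cite{CLM20a,CLM20b}.

The second requirement is formalized by differential privacy (DP)~\cite{DMNS06}, with a whole batch as the unit of protection. Liu et al.~\cite{LSY20} gave an efficient algorithm under approximate DP. Ghazi et al.~\cite{GKK23} attained the optimal number of people under pure DP, up to logarithms, in exponential time. Kamath, Majid, Moitra, Mouzakis, and Ullman~\cite{KMM26} attained it in polynomial time. They build a degree-$6$ sum-of-squares (SoS) robust estimator and pass it through the reductions of Hopkins, Kamath, Majid, and Narayanan~\cite{HKMN23}. We give a direct proof of their theorem.

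\subsection{Results}

Throughout, we write
\[
 K=k+\log(1/\beta),\qquad \ell=\log\Bigl(e+\frac1{\alpha\sqrt m}\Bigr),
\]
and $\widetilde O$ hides only factors logarithmic in $1/\alpha$.

\begin{theorem}[Main Result of~\cite{KMM26}]\label{thm:main}
Let $\alpha,\beta\in(0,1)$, $\eps>0$, and $k,m\ge1$. In each case below there is a polynomial-time algorithm with the stated person-level privacy guarantee and the following accuracy. For every distribution $\mu$ on $[k]$, given $n$ independent batches of $m$ i.i.d.\ samples from $\mu$, it returns $\hat\mu$ with $\tv{\hat\mu-\mu}\le\alpha$ with probability at least $1-\beta$.
\begin{enumerate}[label=(\roman*)]
\item For $(\eps,0)$-DP, it suffices to have
\[
 n=\widetilde O\left(\frac{K}{\alpha^2m}+\frac{K}{\alpha\sqrt m\,\eps}+\frac K\eps\right).
\]
\item For $(\eps,\delta)$-DP with any $\delta\in(0,1)$, it suffices to have
\[
 n=\widetilde O\left(k+\frac{K}{\alpha^2m}+\frac{K}{\alpha\sqrt m\,\eps}+\frac{\log(1/\delta)+\log(1/\beta)}\eps\right).
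\]
\end{enumerate}
\end{theorem}

For $\eps\le1$ and a large absolute constant $C$, the conditions we obtain are, respectively,
\begin{align}
 n&\ge C\left(\frac{K}{\alpha^2m}+\frac{K\sqrt\ell}{\alpha\sqrt m\,\eps}+\frac{k\log(e/\alpha)+\log(1/\beta)}\eps\right),\label{eq:pure}\\
 n&\ge C\left(k+\frac{K}{\alpha^2m}+\frac{K\sqrt\ell}{\alpha\sqrt m\,\eps}+\frac{\log(1/(\beta\delta))}\eps\right).\label{eq:approx}
\end{align}
These match the explicit bounds of~\cite{KMM26}. Their robust error rate also follows (Remark~\ref{rem:robust}). We do not revisit their lower bounds or their extension to heterogeneous batches.

\subsection{Techniques}

\paragraph{One inequality for the mean and the covariance.}
Let $y_i$ be the empirical distribution of batch $i$, and let $R\asymp\sqrt{\ell/m}$. To test a candidate $\theta$, we ask that the second moment of the vectors $(1,(y_i-\theta)/R)$ not exceed what $\theta$ predicts. Because of the constant coordinate, a wrong candidate fails this test by an amount linear in $\nrm{\theta-\mu}$. Each person contributes a positive semidefinite term, so deleting a person never hurts the test. We therefore need not require $\theta$ to be an average of the data, or fill in deleted batches.

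\paragraph{Matrix-valued deletions.}
To make the test convex, we replace $\theta\theta^\top$ by a matrix $M$, and the decision to delete person $i$ by a matrix $0\preceq D_i\preceq M$. The inequality $(a+b)^2\le2a^2+2b^2$ turns these matrices back into scalar weights (Lemma~\ref{lem:round}). Both accuracy and the worst-case bound needed for privacy follow from this one lemma.

\paragraph{Averaging over budgets.}
Allowing $T$ deletions gives a convex function $g_T(\theta)$ that is close to $\nrm{\theta-\mu}$. Changing one person shifts $T$ by one. If we average $g_T$ over $\Omega(n)$ consecutive budgets, the change telescopes and is only $O(R/n)$. The average is still convex, so its exponential mechanism is log-concave. A preliminary test rejects the datasets for which the telescoping bound fails. This gives approximate DP, and mixing with a uniformly random output gives pure DP.

\paragraph{Comparison with the original proof.}
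Lemmas~\ref{lem:round} and~\ref{lem:clean} take the place of the resilience bounds, the diagonal majorizer, and the SoS identifiability proof of~\cite{KMM26}. Lemma~\ref{lem:close} takes the place of its appendix on approximate DP. Section~\ref{sec:private} takes the place of both reductions of~\cite{HKMN23} and the volume comparisons they require. Our feasible set is independent of the data and has an explicit interior point, so approximate pseudoexpectations do not arise. The outside inputs are the four classical facts in Section~\ref{sec:prelim}, none of which concerns privacy or robust estimation.

\subsection{Related Work}

To our knowledge, \cite{KMM26} contains the only earlier proof of Theorem~\ref{thm:main}. Comparing the observed variance with the multinomial variance, and relaxing that comparison by Grothendieck's inequality, are ideas from~\cite{JO20,CLM20b} that are also central to~\cite{KMM26}. From~\cite{HKMN23,KMM26} we take the use of one extra deletion to pass between adjacent datasets, and the role of a worst-case diameter bound. The reductions for $\eps>1$ and for large $\delta$ follow~\cite{KMM26}. Our matrices $M,D_i$ are a small part of the usual moment relaxation; similar liftings are used for truncated least squares (see~\cite{Car22}).

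Sequences that interleave on adjacent datasets appear in~\cite{FDY22,LRSS25}, and Kothari, Manurangsi, and Velingker~\cite{KMV22} compare a convex program across outlier budgets. Brown, Linder, Majid, and Singhal~\cite{BLMS26} average interleaved quantiles to release a scalar. We apply such an average pointwise to convex functions. Combining propose-test-release~\cite{DL09} with the exponential mechanism~\cite{MT07} is familiar from~\cite{BGS21,LKO22}, where the scores are not known to be efficiently computable. The conversion to pure DP on a finite range is folklore; see~\cite{BV18,HC22,LWMW25}. Chen, Sridharan, and Steurer~\cite{CSS26} recently gave efficient pure-DP algorithms for other structured problems by sketching convex relaxations.

\paragraph{Paper roadmap.}
Section~\ref{sec:prelim} fixes notation and states the outside facts. Section~\ref{sec:program} constructs the functions $g_T$. Section~\ref{sec:private} turns them into a private algorithm and proves Theorem~\ref{thm:main}.

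\section{Preliminaries}\label{sec:prelim}

\subsection{Data Model and Notation}

Let $\Delta^{k-1}\subset\R^k$ be the probability simplex, on which $\tv{\mu-\nu}=\frac12\nrm{\mu-\nu}$. We replace batch $i$ by its empirical distribution $y_i\in\Delta^{k-1}$ and call $Y=(y_1,\dots,y_n)$ a dataset. We say that $Y$ is \emph{drawn from} $\mu$ if all $nm$ samples are i.i.d.\ from $\mu$. In that case $y_i$ has mean $\mu$ and covariance $(\Diag(\mu)-\mu\mu^\top)/m$. We write $\E_i$ for the average over $i\in[n]$ and $\one$ for the all-ones vector.

Two datasets are \emph{adjacent} if they differ in one entry. An algorithm $A$ is $(\eps,\delta)$-DP if
\[
 \Pr[A(Y)\in S]\le e^\eps\Pr[A(Y')\in S]+\delta
\]
for all adjacent $Y,Y'$ and all sets $S$ of outputs.

\subsection{Concentration Bounds and Grothendieck's Inequality}

\begin{fact}[Hoeffding and Bernstein; {\cite[Chapter 2]{Ver18}}]\label{fact:conc}
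An average of $m$ independent $\pm1$-valued variables deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/2}$. A product of two variables of subgaussian norm at most $\kappa$ has subexponential norm at most $\kappa^2$. For $t\le n$, an average of $n$ i.i.d.\ variables of subexponential norm at most $\kappa$ is within $O(\kappa\sqrt{t/n})$ of its mean with probability at least $1-2e^{-t}$.
\end{fact}

Let $\mathcal Q$ be the set of positive semidefinite $(k+1)\times(k+1)$ matrices with diagonal entries at most $1$. These are the Gram matrices of vectors of length at most $1$.

\begin{fact}[Grothendieck; {\cite[Theorem 3.5.1]{Ver18}}]\label{fact:groth}
Every real $(k+1)\times(k+1)$ matrix $A$ satisfies
\[
 \max_{Q\in\mathcal Q}\ip{Q,A}\le2\max_{v,v'\in\{\pm1\}^{k+1}}v^\top Av'.
\]
\end{fact}

\subsection{Optimization and Sampling}

\begin{fact}[Ellipsoid method; {\cite[Section 4.3]{GLS88}}]\label{fact:opt}
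Suppose a compact convex set in $\R^d$ has diameter at most $\rho$ and contains a given ball of radius $1/\rho$. A $\rho$-Lipschitz convex function can be minimized over it to additive error $\zeta$ in time $\mathrm{poly}(d,\log(\rho/\zeta))$, given a membership oracle and an oracle for the function to polynomially many bits.
\end{fact}

\begin{fact}[Grid walk; \cite{AK91}, see also~\cite{BST14}]\label{fact:walk}
Let $F\colon[0,1]^k\to\R$ be convex and $\lambda$-Lipschitz in $\ell_1$. For an integer $H\ge k(1+\lambda)$, divide $[0,1]^k$ into $H^k$ equal cubes, and let $G_H$ be the set of their centers. Consider the lazy nearest-neighbor Metropolis walk on $G_H$ with stationary law proportional to $e^{-F}$. From any start, it is within total variation $\zeta$ of that law after $\mathrm{poly}(H,\log(1/\zeta))$ steps.
\end{fact}

\section{A Convex Program for Discrete Batches}\label{sec:program}

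Set $R=C_0\sqrt{\ell/m}$, where $C_0\ge8$ is an absolute constant fixed in Lemma~\ref{lem:clean}. The constants $C$ in sample bounds are chosen after $C_0$. This section proves the following theorem.

\begin{theorem}[Convex Estimates of the Distance to $\mu$]\label{thm:family}
For every dataset $Y$ and integer $T\ge1$, there are a number $c_T(Y)\ge0$, nonincreasing in $T$, and a convex function $g_T(\cdot\,;Y)$ on $\R^k$, $1$-Lipschitz in $\ell_1$, with these properties.
\begin{enumerate}[label=(\alph*)]
\item If $Y,Y'$ are adjacent, then for all $\theta$,
\[
 c_{T+1}(Y')\le c_T(Y)+8/n,\qquad g_{T+1}(\theta;Y')\le g_T(\theta;Y)+32R/n.
\]
\item For all $Y$, $\theta$, and $T,T'\le n/32$, we have $g_T(\theta;Y)-g_{T'}(\theta;Y)\le R(4+5c_T(Y))$.
\item If $Y$ is drawn from $\mu$ and $n\ge C(K+K/(\alpha^2m))$, then with probability at least $1-\beta/4$, we have $c_1(Y)\le1/64$ and
\[
 \bigl|g_T(\theta;Y)-\nrm{\theta-\mu}\bigr|\le\alpha/16\qquad\text{for all $\theta$ and all $T\le n/32$.}
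\]
\item Both $c_T(Y)$ and $g_T(\theta;Y)$ can be computed to additive error $\zeta$ in time polynomial in $n,k,m,\log(1/\zeta)$, and the input length.
\end{enumerate}
\end{theorem}

\subsection{The Program}

Define linear maps $P_i\colon\R^k\to\R^{k+1}$ and an affine map $B$ on symmetric $k\times k$ matrices by
\[
 P_ix=\Bigl(\ip{\one,x},\ \frac{\ip{\one,x}y_i-x}{R}\Bigr),
 \qquad
 B(M)=\begin{pmatrix}1&0\\0&\dfrac{\Diag(M\one)-M}{mR^2}\end{pmatrix}.
\]
If $Y$ is drawn from $\mu$, then $P_i\mu=(1,(y_i-\mu)/R)$ has second-moment matrix $B(\mu\mu^\top)$.

\begin{definition}[Witness]
A \emph{witness of budget $T$} is a tuple $W=(M,D_1,\dots,D_n)$ of symmetric $k\times k$ matrices such that
\[
 \one^\top M\one=1,\qquad \tr M\le2,\qquad 0\preceq D_i\preceq M\ \text{ for all }i,\qquad \sum_iD_i\preceq TM.
\]
Put $d_i=\one^\top D_i\one$, so that $0\le d_i\le1$ and $\sum_id_i\le T$. The \emph{center} of $W$ is $\nu(W)=M\one$, and its \emph{cost} on $Y$ is
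\[
 c(W;Y)=\max_{Q\in\mathcal Q}\bigl\langle Q,\ \E_iP_i(M-D_i)P_i^\top-B(M)\bigr\rangle+8\,\E_id_i.
\]
\end{definition}

The intended witness for a candidate $\theta$ has $M=\theta\theta^\top$, with $D_i=M$ if person $i$ is deleted and $D_i=0$ otherwise. The trace bound serves only to make the set of witnesses compact. The cost is convex in $W$, and it is nonnegative because $0\in\mathcal Q$. Minimizing over witnesses of budget $T$, we define
\begin{equation}\label{eq:def}
 c_T(Y)=\min_Wc(W;Y),\qquad g_T(\theta;Y)=\min_W\bigl\{\nrm{\theta-\nu(W)}+4R\,c(W;Y)\bigr\}.
\end{equation}

\begin{lemma}[Deleting One Person]\label{lem:delete}
If $Y,Y'$ are adjacent and $W$ has budget $T$, then some witness $W'$ of budget $T+1$ has the same center and satisfies $c(W';Y')\le c(W;Y)+8/n$.
\end{lemma}
\begin{proof}
Suppose the datasets differ at $j$, and replace $D_j$ by $M$. The sum $\sum_iD_i$ grows by $M-D_j\preceq M$, and $d_j$ grows by at most $1$. The positive semidefinite term $P_j(M-D_j)P_j^\top$ disappears. Hence the maximum over $Q$ does not increase, and it no longer depends on $y_j$.
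\end{proof}

\subsection{Rounding to Scalar Weights}

For $s\in\{\pm1\}^k$ and $\nu\in\R^k$, write $V(\nu,s)=(1-\ip{s,\nu}^2)/(mR^2)$. Note that $V(\nu,s)\le1$.

\begin{lemma}[Rounding]\label{lem:round}
Let $W$ have budget $T\le n/4$, center $\nu$, and cost $c$ on an arbitrary dataset. The weights $w_i=\max\{0,1-2d_i\}\in[0,1]$ satisfy $\E_i(1-w_i)\le2T/n$. For every $s\in\{\pm1\}^k$, the numbers $b_i=1+\ip{s,y_i-\nu}/R$ satisfy
\begin{equation}\label{eq:round}
 \E_iw_ib_i^2+4\,\E_i(1-w_i)\le1+V(\nu,s)+c.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $1-w_i\le2d_i$. For the second, put $v=(1,s)$ and $u=(s-\ip{s,\nu}\one)/R$. The definitions give
\[
 P_i^\top v=b_i\one-u,\qquad \one^\top Mu=0,\qquad s^\top Ms=\ip{s,\nu}^2+R^2u^\top Mu.
\]
Since $s^\top\Diag(\nu)s=1$, the last identity implies $v^\top B(M)v\le1+V(\nu,s)$.

Let $q_i=v^\top P_i(M-D_i)P_i^\top v\ge0$. The quadratic form of $M$ at $b_i\one-u$ equals $b_i^2+u^\top Mu$. Since $D_i\succeq0$, the form of $D_i$ there is at most $2d_ib_i^2+2u^\top D_iu$. Thus
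\[
 q_i\ge(1-2d_i)b_i^2+u^\top Mu-2u^\top D_iu.
\]
Sum this over $I=\{i:d_i\le1/2\}$, which has at least $n-2T\ge2T$ elements. Using $\sum_{i\in I}D_i\preceq TM$,
\[
 \sum_{i=1}^nq_i\ge\sum_{i=1}^nw_ib_i^2+(|I|-2T)\,u^\top Mu\ge\sum_{i=1}^nw_ib_i^2.
\]
Now take $Q=vv^\top$ in the definition of the cost, and use $8d_i\ge4(1-w_i)$.
\end{proof}

\begin{lemma}[Any Two Centers Are Close]\label{lem:close}
If two witnesses of budget at most $n/8$ have centers $\nu,\nu'$ and costs $c,c'$ on the same dataset, then $\nrm{\nu-\nu'}\le R(4+c+c')$.
\end{lemma}
\begin{proof}
Let $r=\nrm{\nu-\nu'}/R$, and choose $s\in\{\pm1\}^k$ with $\ip{s,\nu-\nu'}=rR$. Apply Lemma~\ref{lem:round} to both witnesses. Then $b_i'-b_i=r$ for all $i$, and $\E_i\min\{w_i,w_i'\}\ge1/2$. Therefore
\[
 r^2/2\le\E_i\min\{w_i,w_i'\}(b_i'-b_i)^2\le2\,\E_iw_ib_i^2+2\,\E_iw_i'b_i'^2\le8+2(c+c'),
\]
which gives $r^2\le(4+c+c')^2$.
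\end{proof}

\subsection{Clean Batches}

\begin{lemma}[Cost Controls Error]\label{lem:clean}
Let $\gamma=\min\{1,\alpha/R\}/64$. If $Y$ is drawn from $\mu$ and $n\ge C(K+K/(\alpha^2m))$, then with probability at least $1-\beta/4$ both of the following hold.
\begin{enumerate}[itemsep=0pt]
\item The witness $(\mu\mu^\top,0,\dots,0)$, which has budget $0$ and center $\mu$, has cost at most $\gamma$.
\item Every witness of budget at most $n/32$, with center $\nu$ and cost $c$, has $\nrm{\nu-\mu}\le4R(c+\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Concentration.} Let $\kappa=1/(R\sqrt m)=1/(C_0\sqrt\ell)$ and $z_i=P_i\mu$. For $s\in\{\pm1\}^k$, put $\xi_i=\ip{s,y_i-\mu}/R$, and let $a_i$ be $1+\xi_i$ clipped to $[0,2]$. The variable $\xi_i$ has mean zero and variance $V(\mu,s)$. By Hoeffding's inequality, $\Pr[|\xi_i|>t]\le2e^{-t^2/(2\kappa^2)}$.

For sign vectors $v=(v_0,s)$ and $v'=(v_0',s')$, we have
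\[
 \ip{v,z_i}\ip{v',z_i}-v_0v_0'=v_0\xi_i'+v_0'\xi_i+\xi_i\xi_i',\qquad |a_i^2-1|\le3|\xi_i|.
\]
Both left-hand sides thus have subexponential norm $O(\kappa)$. Apply Bernstein's inequality and a union bound over the $2^{O(k)}$ choices of signs. With probability at least $1-\beta/4$, all the averages $\E_i\ip{v,z_i}\ip{v',z_i}$ and $\E_ia_i^2$ are within $O(\kappa\sqrt{K/n})\le\gamma/2$ of their expectations. We work on this event.

Clipping has an effect only when $|\xi_i|>1$. By Cauchy--Schwarz,
\[
 1+V(\mu,s)-\E[a_i^2]\le4\,\E\bigl[\xi_i^2\,;\,|\xi_i|>1\bigr]=O\bigl(\kappa^2e^{-1/(4\kappa^2)}\bigr)=O(\kappa^2e^{-\ell}).
\]
Since $\kappa e^{-\ell}\le\min\{1,\kappa\alpha\sqrt m\}=64\gamma$ and $\kappa\le1/C_0$, this is at most $\gamma/2$ for large enough $C_0$. Hence
\begin{equation}\label{eq:clipped}
 \E_ia_i^2\ge1+V(\mu,s)-\gamma\qquad\text{for every }s\in\{\pm1\}^k.
\end{equation}

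\emph{Part 1.} The cost of this witness is $\max_{Q\in\mathcal Q}\ip{Q,\E_iz_iz_i^\top-B(\mu\mu^\top)}$. By Fact~\ref{fact:groth} it is at most $2\cdot\gamma/2$.

\emph{Part 2.} Let $r=\nrm{\mu-\nu}/R$, choose $s$ with $\ip{s,\mu-\nu}=rR$, and take $w_i$ and $b_i=1+\xi_i+r$ from Lemma~\ref{lem:round}. If $a_i>0$, then $b_i\ge a_i+r$. Since $0\le a_i\le2$, in all cases
\[
 b_i^2\ge a_i^2+2ra_i\ge(1+r)a_i^2.
\]
Put $X=\E_iw_ia_i^2$. By \eqref{eq:clipped} and $a_i^2\le4$,
\[
 X+4\,\E_i(1-w_i)\ge1+V(\mu,s)-\gamma.
\]
In particular $X\ge1/2$, because $\E_i(1-w_i)\le1/16$ and $V(\mu,s)\ge0$. Now \eqref{eq:round} gives
\[
 1+V(\nu,s)+c\ge(1+r)X+4\,\E_i(1-w_i)\ge1+V(\mu,s)-\gamma+r/2.
\]
Finally, $mR\ge8$ implies
\[
 V(\nu,s)-V(\mu,s)=\frac{\ip{s,\mu}^2-\ip{s,\nu}^2}{mR^2}\le\frac{2\ip{s,\mu}\ip{s,\mu-\nu}}{mR^2}\le\frac{2r}{mR}\le\frac r4.
\]
Together these give $r\le4(c+\gamma)$.
\end{proof}

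\subsection{Proof of Theorem~\ref{thm:family}}

Use the definitions in \eqref{eq:def}. The set of witnesses grows with $T$, so $c_T$ is nonincreasing. The function $g_T$ is a partial minimum of a jointly convex function that is $1$-Lipschitz in $\theta$. It is therefore convex and $1$-Lipschitz. Property (a) follows from Lemma~\ref{lem:delete}.

For (b), let $\nu$ be the center of a witness attaining $c_T$. Let $\nu',c'$ be the center and cost of a witness attaining $g_{T'}(\theta)$. By Lemma~\ref{lem:close},
\[
 g_T(\theta)\le\nrm{\theta-\nu}+4Rc_T\le\nrm{\theta-\nu'}+Rc'+R(4+5c_T)\le g_{T'}(\theta)+R(4+5c_T).
\]

For (c), part 1 of Lemma~\ref{lem:clean} gives $c_1\le\gamma$ and $g_T(\theta)\le\nrm{\theta-\mu}+4R\gamma$. Part 2 and the triangle inequality give $g_T(\theta)\ge\nrm{\theta-\mu}-4R\gamma$. By definition, $\gamma\le1/64$ and $4R\gamma\le\alpha/16$.

For (d), work in the hyperplane $\one^\top M\one=1$. The witnesses of budget $T\ge1$ form a convex set of polynomial diameter, and membership consists of semidefiniteness tests and a trace check. This set contains a ball of radius $1/\mathrm{poly}(n,k)$ around $M=I_k/k$, $D_i=I_k/(2nk)$. Likewise, $\mathcal Q$ contains a ball of radius $1/2$ around $I_{k+1}/2$. All objectives have Lipschitz constant $\mathrm{poly}(n,k,m)$. One application of Fact~\ref{fact:opt} evaluates the cost, and a second computes the minima in \eqref{eq:def}. \qed

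\begin{remark}[Corrupted Batches]\label{rem:robust}
The same program gives the robust rate of~\cite{JO20,KMM26}. Let $0<\eta\le1/128$, $\alpha=\eta\sqrt{\log(1/\eta)/m}$, and $n\ge CK/(\alpha^2m)$, and suppose at most $\eta n$ batches are replaced. Find a witness of budget $\lfloor n/64\rfloor$ whose cost on the corrupted data is within $\gamma$ of the minimum. On the event of Lemma~\ref{lem:clean}, repeated use of Lemma~\ref{lem:delete} shows that its cost is at most $2\gamma+8\eta$. Moving back to the clean data gives a witness with the same center, budget at most $n/32$, and cost at most $2\gamma+16\eta$. This center is within $4R(3\gamma+16\eta)=O(\alpha)$ of $\mu$ in $\ell_1$.
\end{remark}

\section{Private Estimation for Discrete Batches}\label{sec:private}

Let $J=\lceil k/\alpha\rceil$, and let $\Gamma$ be the set of distributions on $[k]$ whose probabilities are multiples of $1/J$. Every distribution is within $\ell_1$ distance $k/J\le\alpha$ of $\Gamma$, and
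\[
 |\Gamma|=\binom{J+k-1}{k-1}\le(3e/\alpha)^k.
\]
Both parts of Theorem~\ref{thm:main} will follow from one statement.

\begin{theorem}[Private Estimation with a Finite Range]\label{thm:core}
Let $0<\eps\le1$ and $\alpha,\beta,\delta\in(0,1)$, with $\beta\delta\le1/2$. If $n$ satisfies \eqref{eq:approx}, there is a polynomial-time $(\eps,\eps\delta)$-DP algorithm with output $\hat\mu\in\Gamma$ such that, on data drawn from $\mu$, we have $\tv{\hat\mu-\mu}\le\alpha$ with probability at least $1-\beta$.
\end{theorem}

\subsection{Properties of the Score}

Let $N=\lfloor n/64\rfloor$. We define a score and a test statistic by
\[
 f(\theta;Y)=\frac1N\sum_{T=N+1}^{2N}g_T(\theta;Y),
 \qquad
 \tau(Y)=\min\Bigl\{N,\ \min_{T\ge1}\bigl(T+Nc_T(Y)\bigr)\Bigr\}.
\]
Only budgets $T\le N$ matter in $\tau$. The score is convex and $1$-Lipschitz in $\ell_1$.

\begin{lemma}[Bounded Sensitivity]\label{lem:sens}
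Let $Y,Y'$ be adjacent. Then $|\tau(Y)-\tau(Y')|\le2$. If both $\tau(Y)$ and $\tau(Y')$ are less than $N$, then $|f(\theta;Y)-f(\theta;Y')|\le10R/N$ for all $\theta$.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:family}(a) gives $\tau(Y')\le\tau(Y)+1+8N/n\le\tau(Y)+2$. If $\tau(Y)<N$, then $c_T(Y)<1$ for some $T<N$, so $c_N(Y)<1$. Properties (a) and (b) now give
\[
 f(\theta;Y')\le\frac1N\sum_{T=N}^{2N-1}g_T(\theta;Y)+\frac{32R}n
 =f(\theta;Y)+\frac{g_N(\theta;Y)-g_{2N}(\theta;Y)}N+\frac{32R}n
 \le f(\theta;Y)+\frac{10R}N.
\]
Exchange $Y$ and $Y'$ for the reverse bounds.
\end{proof}

\begin{center}
\setlength{\fboxsep}{9pt}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Algorithm 1} (Test, Then Sample).\par\medskip
\textbf{Input:} A dataset $Y$, an accuracy $\alpha$, and a privacy parameter $\eps\le1$.\par
\textbf{Output:} A distribution $\hat\mu\in\Gamma$.\par
\textbf{Operations:}
\begin{enumerate}[itemsep=2pt,topsep=3pt]
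\item Set $\lambda=\eps N/(40R)$, $H=\lceil k(1+\lambda)\rceil$, and $\varphi(t)=1/(1+e^{\eps(t-N/2)/4})$.
\item Continue with probability $p(Y)=\varphi(\tau(Y))-\varphi(N)$. Otherwise stop and output a fixed point of $\Gamma$.
\item Draw $\theta\in G_H$ from the law $\pi_Y(\theta)\propto e^{-\lambda f(\theta;Y)}$.
\item Output a point of $\Gamma$ nearest to $\theta$ in $\ell_1$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Proof of Theorem~\ref{thm:core}}

For large enough $C$, condition \eqref{eq:approx} and $\beta\delta\le1/2$ imply the sample bound of Theorem~\ref{thm:family}(c), as well as
\begin{equation}\label{eq:enough}
 N\ge5,\qquad e^{-\eps N/16}\le\beta\delta/8,\qquad 2^ke^{1-\lambda\alpha/8}\le\beta/4.
\end{equation}
We analyze Algorithm 1 as written and then account for numerical error.

\paragraph{Privacy.}
Let $Y,Y'$ be adjacent, and write $p=p(Y)$ and $p'=p(Y')$. Both $\log\varphi$ and $\log(1-\varphi)$ are $(\eps/4)$-Lipschitz. Since $\tau$ changes by at most $2$,
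\[
 1-p\le e^{\eps/2}(1-p'),\qquad p\le e^{\eps/2}p'+\delta_0,
\]
where $\delta_0=(e^{\eps/2}-1)\varphi(N)\le\eps e^{-\eps N/8}\le\eps\delta/2$. We claim that
\[
 p\,\pi_Y(S)\le e^\eps p'\,\pi_{Y'}(S)+\delta_0\qquad\text{for all }S\subseteq G_H.
\]
This is immediate if $p=0$ or $p'=0$. Otherwise both test statistics are less than $N$. By Lemma~\ref{lem:sens}, the functions $\lambda f(\cdot\,;Y)$ and $\lambda f(\cdot\,;Y')$ then differ by at most $\eps/4$. Thus $\pi_Y\le e^{\eps/2}\pi_{Y'}$, which proves the claim. Together with the bound on $1-p$, it shows that steps 2 and 3 are $(\eps,\eps\delta/2)$-DP. Step 4 does not use the data.

\paragraph{Accuracy.}
Work on the event of Theorem~\ref{thm:family}(c). There $\tau(Y)\le1+N/64\le N/4$, so step 2 stops with probability at most $2e^{-\eps N/16}\le\beta/4$. Also $f(\theta;Y)$ is within $\alpha/16$ of $\nrm{\theta-\mu}$ for every $\theta$. Hence
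\[
 \pi_Y\bigl\{\nrm{\theta-\mu}>\alpha/2\bigr\}
 \le e^{\lambda\alpha/8}\,e^{-\lambda\alpha/4}\,
 \frac{\sum_{\theta\in G_H}e^{-\lambda\nrm{\theta-\mu}/2}}{\sum_{\theta\in G_H}e^{-\lambda\nrm{\theta-\mu}}}.
\]
Every point of a cell is within $\ell_1$ distance $1/(2\lambda)$ of its center. Each sum is therefore within a factor $\sqrt e$ of $H^k$ times the corresponding integral over $[0,1]^k$. The substitution $\theta\mapsto(\theta+\mu)/2$ maps the cube into itself and shows that the ratio of the integrals is at most $2^k$. The probability above is thus at most $2^ke^{1-\lambda\alpha/8}\le\beta/4$.

If $\nrm{\theta-\mu}\le\alpha/2$, then $\theta$ is within $3\alpha/2$ of $\Gamma$. It follows that $\nrm{\hat\mu-\mu}\le2\alpha$, that is, $\tv{\hat\mu-\mu}\le\alpha$. The total failure probability is at most $3\beta/4$.

\paragraph{Efficient implementation.}
Let $\zeta=\eps\beta\delta/8$. By \eqref{eq:approx} and $\lambda\le n\sqrt m$, the quantities $H$, $J$, and $\log(1/\zeta)$ are at most $\mathrm{poly}(n,k,m)$. For step 3, run the walk of Fact~\ref{fact:walk} to error $\zeta/2$. Step 4 minimizes a separable convex function, and is done by allocating $J$ units of mass greedily.

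The algorithm now makes polynomially many random choices. By Theorem~\ref{thm:family}(d), we can compute the probabilities of each one to error $\zeta/\mathrm{poly}(n,k,m)$ in polynomial time. Couple these choices one at a time with the exact ones. On every dataset, the implemented output is then within total variation $\zeta$ of the output of Algorithm 1. This adds $\zeta\le\beta/4$ to the failure probability and $(1+e^\eps)\zeta\le\eps\delta/2$ to the additive privacy parameter. \qed

\subsection{Proof of the Pure-DP Guarantee}

First let $\eps\le1$. Let $A$ be the algorithm of Theorem~\ref{thm:core} with failure probability $\beta/2$ and $\delta=\beta/(4|\Gamma|)$. Since $\log(1/\delta)=O(k\log(e/\alpha)+\log(1/\beta))$, condition \eqref{eq:pure} supplies enough people. Output $A(Y)$ with probability $1-\beta/2$, and a uniformly random point of $\Gamma$ otherwise. The failure probability is at most $\beta$.

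The second branch gives each $x\in\Gamma$ a mass $u_x\ge\delta$ that is independent of the data. Since $\eps\delta\le(e^\eps-1)u_x$, adjacent datasets satisfy
\[
 (1-\tfrac\beta2)\Pr[A(Y)=x]+u_x\le e^\eps\Bigl((1-\tfrac\beta2)\Pr[A(Y')=x]+u_x\Bigr).
\]
This is $(\eps,0)$-DP. The bound $u_x\ge\delta$ has a factor of two to spare, so the mixing can be carried out with polynomially many fair coins.

Now let $\eps>1$, and put $q=\min\{m,\lfloor\eps\rfloor\}$. Cut each batch into $q$ batches of size $m'=\lfloor m/q\rfloor\ge m/(2q)$, discarding what is left. Run the $(1,0)$-DP algorithm on these $nq$ batches. One person controls $q\le\eps$ of them, so applying the privacy inequality $q$ times gives $(\eps,0)$-DP. Apply $x\sqrt{\log(e+x)}=O(1+x^2)$ with $x=1/(\alpha\sqrt{m'})$ to the middle term of \eqref{eq:pure}. The number of people needed is then
\[
 O\left(\frac K{\alpha^2m}+\frac{k\log(e/\alpha)+\log(1/\beta)}q\right).
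\]
If $q=m$, the first term absorbs the second. Otherwise $q\ge\eps/2$. Thus \eqref{eq:pure} suffices for every $\eps>0$, which proves Theorem~\ref{thm:main}(i). \qed

\subsection{Proof of the Approximate-DP Guarantee}

If $\eps\le1$ and $\beta\delta\le1/2$, use Theorem~\ref{thm:core}. If $\eps>1$, use part (i) and the inequality $K/\eps\le k+\log(1/\beta)/\eps$.

If $\beta\delta>1/2$, release $\E_iy_i$ with probability $\delta$ and a fixed distribution otherwise. This is $(0,\delta)$-DP. The expected $\ell_1$ error of $\E_iy_i$ is at most $\sum_j\sqrt{\mu_j/(nm)}\le\sqrt{k/(nm)}$. For $n\ge k/(\alpha^2m)$, Markov's inequality shows that its total-variation error is at most $\alpha$ with probability at least $1/2$. The algorithm therefore succeeds with probability at least $\delta/2>1/(4\beta)\ge1-\beta$. This proves Theorem~\ref{thm:main}(ii). \qed

\end{document}
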